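# A Quadratic Penalty Provably Accelerates Drift-Corrected Federated LoRA

Claude

*Autonomous unpublished manuscript*

## Abstract

FedStabLoRA combines persistent client corrections with a quadratic penalty. In experiments the penalty matters under LoRA and hardly at all under full fine-tuning, yet the known $O(\epsilon^{-4})$ communication bound is the same with or without it. We ask whether the penalty can change the communication complexity. We show that it does when the loss has a bounded sublevel set in weight space, a condition that restricts the product of the LoRA factors but not the factors themselves. Without the penalty, the worst-case complexity is $\widetilde\Theta(\epsilon^{-5/2})$ for every fixed number $K\ge3$ of local steps, even with history-dependent stepsizes. With the penalty, it is $O(\epsilon^{-2-1/K})$, and $O(\epsilon^{-2})$ with logarithmically many local steps. Under full fine-tuning, both variants need only $O(\epsilon^{-2})$ rounds. The separation comes from an approximate conservation law shared by the factors and the corrections. The penalty makes its first-order error exponentially small in $K$.

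## 1 Introduction

LoRA (Hu et al., 2022) trains a weight update through a factorization $X=BA$. The curvature of the resulting objective grows with the factor norms, so a convergence proof must control those norms. Anonymous (2027) did this for federated training. They showed that FedAvg on the factors needs $\Theta(\epsilon^{-6})$ rounds to reach an $\epsilon$-stationary point, whereas their method FedStabLoRA needs $O(\epsilon^{-4})$.

FedStabLoRA adds two terms to the local update: a SCAFFOLD-type correction (Karimireddy et al., 2020) and a quadratic penalty of strength $\mu$. Its guarantee already holds at $\mu=0$. The reported ablation, however, distinguishes the two cases. Under LoRA, removing the penalty causes divergence at the tuned learning rate. Under full fine-tuning, removing it changes little. We therefore ask: *can the penalty improve the communication complexity of corrected LoRA in a way that no stepsize rule can reproduce?*

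We study losses with a bounded sublevel set. This excludes the mechanism behind the $\epsilon^{-6}$ lower bound, in which the weights travel a distance of order $\epsilon^{-2}$. The factors can then become large only through their *imbalance* $AA^\top-B^\top B$.

We first identify a modified imbalance that the corrected dynamics nearly conserve. This gives an $O(\epsilon^{-5/2})$ bound without the penalty. We then show that the error in this law can be made to accumulate, which gives a nearly matching lower bound. Finally, we show that the penalty suppresses the error.

| Setting, with stepsizes in $(0,1]$ | No penalty | With penalty |
|---|---|---|
| Full fine-tuning | $O(\epsilon^{-2})$ | $O(\epsilon^{-2})$ |
| LoRA, previous guarantee | $O(\epsilon^{-4})$ | $O(\epsilon^{-4})$ |
| LoRA, bounded sublevel set, fixed $K\ge3$ | $\widetilde\Theta(\epsilon^{-5/2})$ | $O(\epsilon^{-2-1/K})$ |
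| LoRA, bounded sublevel set, $K=\lceil\log(1/\epsilon)\rceil$ | $\widetilde\Theta(\epsilon^{-5/2})$ | $O(\epsilon^{-2})$ |

**Contributions.**

- **A conservation law for corrected updates.** We derive bounded factors and $O(\epsilon^{-5/2})$ complexity from assumptions on the loss alone.
- **A nearly matching lower bound.** Without the penalty, no deterministic history-dependent stepsize rule improves the exponent $5/2$ when $K\ge3$.
- **Acceleration by the penalty.** Three penalized local steps already beat this bound, and logarithmically many recover the rate of full fine-tuning.

## 2 Related Work

**LoRA convergence theory.** Mu & Klabjan (2025) analyze centralized LoRA gradient descent without bounded factors, and Wang et al. (2026) improve its complexity to $O(\epsilon^{-4})$. The closest work is Anonymous (2027). We use their algorithm and their Lyapunov function, whose descent inequality we reprove in Appendix A. Their factor bound grows with the horizon. Ours does not, under one further assumption on the loss.

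**Balancedness.** Gradient flow conserves the imbalance, and gradient descent nearly does (Arora et al., 2018; Du et al., 2018). Kunin et al. (2021) study how finite stepsizes break such laws. Balancedness has also been used to speed up centralized LoRA (Castin et al., 2026) and to sharpen its analysis (arXiv:2612.06649). Zhang et al. (2026) observe in a scalar example that uncorrected factor averaging slides along the set of minimizers. We take from Du et al. the idea of bounding factors through their imbalance. Our conserved quantity also involves the client corrections.

**Federated optimization.** Quadratic penalties appear in FedProx (Li et al., 2020) and, with client states, in FedDyn (Acar et al., 2021). On globally smooth nonconvex losses with exact gradients, SCAFFOLD and FedDyn both have $O(\epsilon^{-2})$ guarantees. Recent work studies SCAFFOLD under Hessian similarity (Tovmasyan et al., 2026) and at the edge of stability (Khandelwal et al., 2026). Our separation is caused by the factorization.

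**Lower-bound techniques.** We prescribe a trajectory and then interpolate a loss through it, following Cartis et al. (2010) and Taylor et al. (2017). Adaptive rules are handled by a resisting oracle (Nemirovski & Yudin, 1983). Folding a long path into many coordinates is familiar from Carmon et al. (2020).

## 3 Problem Setup

**Objective.** Client $i$ has loss $F_i:\mathbb R^{m\times n}\to\mathbb R$ and weight $p_i\ge p_{\min}>0$, with $\sum_ip_i=1$. We write $\mathbb E_i$ for the $p$-weighted average and $\|\cdot\|$ for the Frobenius norm. For $V=[B;A^\top]\in\mathbb R^{(m+n)\times r}$, set
$$F=\mathbb E_iF_i,\qquad J_i(V)=F_i(BA),\qquad J=\mathbb E_iJ_i.$$
A point is $\epsilon$-stationary if $\|\nabla J(V)\|\le\epsilon$. We count rounds until some server iterate is $\epsilon$-stationary.

**Assumption 3.1 (Smoothness).** Each $\nabla F_i$ is $L$-Lipschitz, where $L\ge1$.

**Assumption 3.2 (Lower bound).** $F\ge F_\star$. We write $\Delta_0=J(V^0)-F_\star$.

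**Assumption 3.3 (Heterogeneity).** $\mathbb E_i\|\nabla F_i(X)-\nabla F(X)\|^2\le\zeta^2$ for all $X$.

**Assumption 3.4 (Bounded sublevel set).** If $F(X)\le J(V^0)+1$, then $\|X\|\le M$.

The first three assumptions are those of Anonymous (2027). The fourth holds for every coercive loss, including any lower-bounded loss with weight decay on $X$. The sublevel sets of $J$ remain unbounded, since $(B/t)(tA)=BA$.

**FedStabLoRA.** We consider full participation and exact gradients. The corrections start at $C_i^0=0$. In round $t$, client $i$ sets $V_{i,0}^t=V^t$ and computes
$$V_{i,k+1}^t=V_{i,k}^t-\eta\big[\nabla J_i(V_{i,k}^t)-C_i^t+\mu(V_{i,k}^t-V^t)\big],\qquad 0\le k<K.\tag{1}$$
With $D_i^t=V_{i,K}^t-V^t$ and $\bar D^t=\mathbb E_iD_i^t$, the round ends with
$$V^{t+1}=V^t+\bar D^t,\qquad C_i^{t+1}=C_i^t-\frac{D_i^t-\bar D^t}{s},\qquad s=\eta\sum_{k<K}(1-\eta\mu)^k.\tag{2}$$
We require $0\le\eta\mu\le1$ and use $0^0=1$. Note that $\mathbb E_iC_i^t=0$. At $\mu=0$ we have $s=K\eta$, and the method is SCAFFOLD with Option II.

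## 4 Convergence without the Penalty

### 4.1 Upper Bound

We state the upper bound for all $\mu\ge0$, since Section 5 also uses it. Define
$$\Delta=\Delta_0+1,\qquad R=\|V^0\|^2+2M+1,\qquad \ell=\sqrt{2L\Delta_0}+\frac{\zeta}{\sqrt{p_{\min}}}+11LR,$$
$$s_0=\min\Big\{\frac1{10\ell},\ \frac{p_{\min}}{80\Delta},\ \frac1{1+R\zeta^2}\Big\},\qquad \lambda=\min\big\{(s\ell)^2,\ (1-\eta\mu+\eta\ell)^K\big\}.$$

**Theorem 4.1 (Upper bound).** *Under Assumptions 3.1–3.4, suppose $s\le s_0$ and $16\Delta\zeta^2\lambda^2sT\le1$. Then $\|V^t\|_{\rm op}^2\le R$ for all $t\le T$, and*
$$\frac1T\sum_{t<T}\|\nabla J(V^t)\|^2\le\frac{4\Delta}{sT}.$$
*In particular, let $0<\epsilon\le1$ and $\epsilon'=\epsilon/(12\Delta(1+\zeta))$. If $s\le s_0$ and $\lambda\le\epsilon'$, then $\lceil4\Delta/(s\epsilon^2)\rceil$ rounds suffice for $\epsilon$-stationarity.*

At $\mu=0$, the choice $K\eta=s_0\sqrt{\epsilon'}$ gives $O(\epsilon^{-5/2})$ rounds, uniformly in $K$.

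**Proof idea.** Let $\mathcal B(V)=AA^\top-B^\top B$. For a suitable $\theta\in[0,1]$, we track
$$\mathcal I^t=\mathcal B(V^t)+\theta s^2\,\mathbb E_i\mathcal B(C_i^t).\tag{3}$$
Its increment has one part that is quadratic in the corrected gradients, and descent makes that part summable. The other part is linear in them and has a coefficient proportional to $\lambda$. Over the horizon it contributes $O(\lambda/\epsilon)$. Appendix B gives the proof.

### 4.2 Lower Bound

A *stepsize rule* chooses $\eta_t$ deterministically from the history. It may use all past iterates, and each client's loss and weight-space gradient at every point where that client has evaluated a gradient, including $V^t$. Round $t$ then uses (1)–(2) with $\mu=0$ and $s_t=K\eta_t$.

**Theorem 4.2 (Lower bound).** *There are universal constants $c,C>0$ with the following property. Let $K\ge3$, $\bar s\ge1$, and $0<\epsilon\le c/\bar s$. For every stepsize rule with values in $(0,\bar s/K]$, there is an instance on which*
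$$\|\nabla J(V^t)\|>\epsilon\qquad\text{for all }\ t<\frac{c\,(\bar s\epsilon)^{-5/2}}{\sqrt{\log(1/\epsilon)}}.$$
*The instance has two equally weighted clients, rank two, $B^0=0$, and $A^0=I_2$. It satisfies Assumptions 3.1–3.4 with $L,\zeta,\Delta_0,M\le C$.*

Taking $\bar s=K$ covers all rules with $\eta_t\in(0,1]$. Taking $\bar s=1$ gives a bound uniform in $K$. For fixed $K$, Theorems 4.1 and 4.2 match up to a factor of order $\sqrt{\log(1/\epsilon)}$.

**Proof idea.** One block of the factors, the *clock*, follows a long path with gradient of order $\epsilon$ inside a bounded region. Rounds with $s_t\lesssim\sqrt\epsilon$ traverse it slowly. In rounds with larger stepsizes, the clients' disagreement in a second block oscillates once along the clock path. The correction is constant during the round and cannot cancel this oscillation. The oscillation enlarges one entry of $A$ while that block of the server weights stays zero. Before the path ends, the squared entry reaches roughly $\epsilon^{-1/2}$. The resulting curvature lets the loss keep the server gradient above $\epsilon$ for roughly $\epsilon^{-5/2}$ rounds. Appendix C gives the construction.

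## 5 Convergence with the Penalty

When $\mu>\ell$, the second term in the definition of $\lambda$ decays exponentially in $K$.

**Theorem 5.1 (Acceleration by the penalty).** *Under Assumptions 3.1–3.4, let $0<\epsilon\le1$. FedStabLoRA reaches an $\epsilon$-stationary iterate within*

1. *$O((1+M)\epsilon^{-2-1/K})$ rounds, for any $K\ge1$, if $\eta=s_0(\epsilon')^{1/K}$ and $\mu=1/\eta$;*
2. *$O((1+M)\epsilon^{-2})$ rounds, for any $\eta\le s_0$, if $\mu=1/s_0$ and $K\ge2\log(1/\epsilon')/(\eta\mu)$.*

*The hidden constants depend only on $L,\zeta,p_{\min},\Delta_0$, and $\|V^0\|$.*

*Proof.* In the first case, $s=\eta\le s_0$ and $\lambda\le(\eta\ell)^K\le\epsilon'$. In the second, $\ell\le\mu/10$ gives $\lambda\le(1-0.9\eta\mu)^K\le\epsilon'$, and $s=s_0(1-(1-\eta\mu)^K)\in[s_0/2,s_0]$. Apply Theorem 4.1 and $1/s_0=O(1+M)$. ∎

At $K=3$ the exponent is $7/3<5/2$. At $K=\lceil\log(1/\epsilon)\rceil$ it is $2$, while Theorem 4.2 still gives $\widetilde\Omega(\epsilon^{-5/2})$ without the penalty.

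**Role of the penalty.** The change in $\mathcal B(V^t)$ depends on a weighted average of each client's local displacements. The change in the second term of (3) depends on the final displacement. The penalty makes the local iterates contract and moves the weights toward the last steps, so the two changes nearly cancel.

**LoRA versus full fine-tuning.** Under full fine-tuning, the descent argument of Lemma A.2 applies globally with $\ell=L$. It gives $O(\epsilon^{-2})$ rounds with or without the penalty.

## 6 Conclusion

On losses with a bounded sublevel set, the quadratic penalty lowers the communication exponent of corrected multi-step LoRA from $5/2$ to $2$. It thereby recovers the rate of centralized gradient descent, which is the case $K=1$.

These are worst-case results for exact gradients and full participation. They agree qualitatively with the ablation of Anonymous (2027), but do not show that the same mechanism operates in those experiments. Our hard instance depends on the stepsize rule, and its dimension grows with $K$ and $1/\epsilon$. We prove no lower bound for $K=2$, and we leave open whether the exponent $2+1/K$ is tight.

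## A Technical Preliminaries

### A.1 Factor Geometry

Let $\Omega=\operatorname{diag}(-I_m,I_n)$, and define the symmetric bilinear map
$$\mathcal B(U,V)=\tfrac12(U^\top\Omega V+V^\top\Omega U).$$
Then $\mathcal B(V,V)=\mathcal B(V)$ and $\|\mathcal B(U,V)\|\le\|U\|\|V\|$. Let $|V|_4=\|V^\top V\|^{1/2}$ be the Schatten 4-norm, so that $\|V\|_{\rm op}\le|V|_4\le\|V\|$.

**Lemma A.1.** *For every $V$,*
$$\mathcal B(V,\nabla J_i(V))=0,\qquad |V|_4^4=\|\mathcal B(V)\|^2+4\|BA\|^2,\tag{4}$$
$$\|\nabla J(V)\|^2\le4L|V|_4^2(J(V)-F_\star),\qquad \mathbb E_i\|\nabla J_i(V)-\nabla J(V)\|^2\le2|V|_4^2\zeta^2.\tag{5}$$
*Each $\nabla J_i$ is $\ell$-Lipschitz on the convex set $\mathcal K=\{V:|V|_4\le2\sqrt R\}$.*

*Proof.* With $G=\nabla F_i(BA)$, we have $\nabla J_i(V)=[GA^\top;G^\top B]$. The matrix $V^\top\Omega\nabla J_i(V)=AG^\top B-B^\top GA^\top$ is antisymmetric, which gives the first identity. The second follows by expanding $\|AA^\top\pm B^\top B\|^2$.

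The linear map $G\mapsto[GA^\top;G^\top B]$ has norm at most $\sqrt2|V|_4$. Together with $\|\nabla F\|^2\le2L(F-F_\star)$ and Assumption 3.3, this proves (5).

For $V,V'\in\mathcal K$, we have $\|BA-B'A'\|\le\sqrt{8R}\|V-V'\|$. Hence
$$\|\nabla J_i(V)-\nabla J_i(V')\|\le(\|G\|+8LR)\|V-V'\|.$$
Finally, $\|BA\|\le2R$ and $\|B^0A^0\|\le R$ give $\|G\|\le\sqrt{2L\Delta_0}+\zeta/\sqrt{p_{\min}}+3LR$. ∎

### A.2 One-Round Descent

We omit the round index and mark the next round by $+$. Put $w=1-\eta\mu$, $s_{[k]}=\eta\sum_{l<k}w^l$, and $D_{i,k}=V_{i,k}-V$. Define
$$g_i=\nabla J_i(V)-C_i,\qquad \mathcal E=\mathbb E_i\|g_i-\nabla J(V)\|^2,\qquad \mathcal Q=\mathbb E_i\|g_i\|^2=\|\nabla J(V)\|^2+\mathcal E,$$
and $\mathcal L=J(V)-F_\star+\frac s2\mathcal E$. The next lemma adapts Lemmas D.1–D.2 of Anonymous (2027).

**Lemma A.2.** *Suppose $s\le s_0$, $|V|_4^2\le R$, and $\mathcal L\le\Delta$. Then $V^+$ and all local iterates lie in $\mathcal K$, and*
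$$\|D_{i,k}\|\le\tfrac{10}9s\|g_i\|,\qquad \|D_{i,k}+s_{[k]}g_i\|\le\tfrac{10}9s^2\ell\|g_i\|,\qquad \mathcal L^+\le\mathcal L-\tfrac s4\mathcal Q.\tag{6}$$

*Proof.* **Step 1: bound the local iterates.** By (5), $s\mathcal Q\le4sLR\Delta+2\Delta\le3\Delta$. Thus $s^2\|g_i\|^2\le3s\Delta/p_{\min}\le3/80$. Any iterate obeying the first bound in (6) therefore lies in $\mathcal K$. Unrolling (1) gives
$$D_{i,k}+s_{[k]}g_i=-\eta\sum_{l<k}w^{k-1-l}\big[\nabla J_i(V_{i,l})-\nabla J_i(V)\big].$$
Since $s\ell\le1/10$, induction on $k$ proves the first two bounds. Convexity gives $V^+\in\mathcal K$.

**Step 2: prove descent.** Write $D_i=-sg_i+se_i$, where $\|e_i\|\le\|g_i\|/9$. Smoothness on $\mathcal K$ gives
$$J(V^+)-J(V)\le-s\|\nabla J(V)\|^2+\big(\tfrac19+\tfrac5{81}\big)s\mathcal Q.$$
By (2), $g_i^+=[\nabla J_i(V^+)-\nabla J_i(V)]+e_i-\bar D/s$. The last term is common to all clients, so $\mathcal E^+\le(2/9)^2\mathcal Q$. Therefore $\mathcal L^+-\mathcal L\le-(\frac12-\frac{16}{81})s\mathcal Q\le-\frac s4\mathcal Q$. ∎

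## B Proof of the Upper Bound

### B.1 The Conservation Law

**Lemma B.1.** *There is $\theta\in[0,1]$, depending only on $(K,\eta,\mu,\ell)$, such that under the hypotheses of Lemma A.2,*
$$\|\mathcal I^+-\mathcal I\|\le\zeta\lambda s\sqrt{\mathcal Q}+5s^2\mathcal Q.$$

*Proof.* **Step 1: compute the increment.** The weights $\omega_k=\eta w^{K-1-k}/s$, for $0\le k<K$, sum to one. By (1),
$$D_i=sC_i-s\sum_k\omega_k\nabla J_i(V_{i,k}).$$
Use $\mathbb E_iC_i=0$ and apply (4) at $V_{i,k}=V+D_{i,k}$. This gives
$$\mathcal B(V^+)-\mathcal B(V)=2s\,\mathbb E_i\sum_k\omega_k\mathcal B\big(D_{i,k},\nabla J_i(V_{i,k})\big)+\mathcal B(\bar D).$$
The correction update gives
$$s^2\mathbb E_i[\mathcal B(C_i^+)-\mathcal B(C_i)]=-2s\,\mathbb E_i\mathcal B(C_i,D_i)+\mathbb E_i\mathcal B(D_i-\bar D).$$
Set $N_i=\sum_k\omega_kD_{i,k}-\theta D_i$. Combining the two identities yields
$$\mathcal I^+-\mathcal I=2s\,\mathbb E_i\mathcal B(C_i,N_i)+\mathcal R,\tag{7}$$
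where
$$\mathcal R=2s\,\mathbb E_i\sum_k\omega_k\mathcal B\big(D_{i,k},\nabla J_i(V_{i,k})-C_i\big)+\mathcal B(\bar D)+\theta\,\mathbb E_i\mathcal B(D_i-\bar D).$$
By (6), $\|\nabla J_i(V_{i,k})-C_i\|\le\frac{10}9\|g_i\|$. Also $\|\bar D\|^2+\mathbb E_i\|D_i-\bar D\|^2=\mathbb E_i\|D_i\|^2$. Hence $\|\mathcal R\|\le3(10/9)^2s^2\mathcal Q\le4s^2\mathcal Q$.

**Step 2: cancel the linear part of the local path.** Take $\theta=\sum_k\omega_ks_{[k]}/s$. Then
$$N_i=\sum_k\omega_k(D_{i,k}+s_{[k]}g_i)-\theta(D_i+sg_i),$$
so (6) gives $\|N_i\|\le3s^2\ell\|g_i\|$.

**Step 3: alternatively, use contraction.** Take $\theta=1$ and put $\rho=w+\eta\ell$. Subtracting consecutive instances of (1) gives $\|D_{i,l+1}-D_{i,l}\|\le\eta\rho^l\|g_i\|$. Moreover,
$$N_i=-\sum_{l<K}\Big(\sum_{k\le l}\omega_k\Big)(D_{i,l+1}-D_{i,l}),\qquad \sum_{k\le l}\omega_k=w^{K-1-l}\frac{s_{[l+1]}}s\le w^{K-1-l}.$$
Consequently,
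$$\|N_i\|\le\eta\|g_i\|\sum_{l<K}w^{K-1-l}\rho^l=\frac{\rho^K-w^K}{\ell}\|g_i\|.$$

**Step 4: combine the bounds.** The better choice of $\theta$ gives $\|N_i\|\le3\lambda\|g_i\|/\ell$. Since $C_i=(\nabla J_i-\nabla J)-(g_i-\nabla J)$, inequality (5) gives
$$(\mathbb E_i\|C_i\|^2)^{1/2}\le\sqrt2\,|V|_4\zeta+\sqrt{\mathcal E}.\tag{8}$$
The first term of (7) thus has norm at most $(6s\lambda/\ell)(\sqrt{2R}\,\zeta+\sqrt{\mathcal Q})\sqrt{\mathcal Q}$. Now use $6\sqrt{2R}\le\ell$ and $6\lambda/\ell\le6s^2\ell\le s$. ∎

### B.2 Factor-Norm Control and Convergence

*Proof of Theorem 4.1.* We show by induction that $|V^t|_4^2\le R$ and $\mathcal L_t\le\Delta$ for $t\le T$. Both hold initially, since (5) gives $\frac s2\mathcal E_0\le sR\zeta^2\le1$.

Suppose they hold through round $t<T$. Lemma A.2 gives $\mathcal L_{t+1}\le\Delta$ and $\sum_{u\le t}s\mathcal Q_u\le4\Delta$. Assumption 3.4 then gives $\|B^{t+1}A^{t+1}\|\le M$. By Lemma B.1 and Cauchy–Schwarz,
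$$\|\mathcal I^{t+1}-\mathcal I^0\|\le2\zeta\lambda\sqrt{\Delta sT}+20s\Delta\le\tfrac12+20s\Delta.$$
Since $V^{t+1}\in\mathcal K$, inequality (8) gives
$$s^2\mathbb E_i\|C_i^{t+1}\|^2\le16s^2R\zeta^2+4s\Delta\le20s\Delta.$$
Using $\mathcal I^0=\mathcal B(V^0)$ and $40s\Delta\le1/2$, we obtain $\|\mathcal B(V^{t+1})\|\le\|V^0\|^2+1$. By (4), $|V^{t+1}|_4^2\le R$, which closes the induction.

The rate follows from $\|\nabla J(V^t)\|^2\le\mathcal Q_t$. Finally, $T=\lceil4\Delta/(s\epsilon^2)\rceil$ satisfies $sT\le8\Delta/\epsilon^2$. So $\lambda\le\epsilon'$ implies $16\Delta\zeta^2\lambda^2sT\le128/144<1$. ∎

## C Proof of the Lower Bound

Notation introduced here is local to this appendix, and $\lesssim$ and $O(\cdot)$ hide only universal constants. We first treat rules with $s_t\le1/4$ and keep the server gradient at least $g/2$, for a small parameter $g>0$. Section C.6 rescales the result.

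### C.1 Exact Local and Server Dynamics

Take $n=r=2$ and label the clients $\pm$. We keep $A=\operatorname{diag}(a',a)$. The first column of $B$ is a vector $\beta'$ on one set of rows. The second is $(\beta,\pm z)$ on a disjoint set of rows, where $z$ is a scalar. All other entries vanish. The corresponding entries of $BA$ are
$$(u',u,\pm y)=(a'\beta',\ a\beta,\ \pm az).$$
At this point we will prescribe $\nabla F_\pm=-(q',q,\pm h)$, with all other entries zero. The correction $C_\pm$ has a single entry $\mp Y$, in the position of $z$. A local step preserves this form and reads
$$\begin{aligned}\beta'^+&=\beta'+\eta a'q',& a'^+&=a'+\eta\langle\beta',q'\rangle,\\ \beta^+&=\beta+\eta aq,& a^+&=a+\eta(\langle\beta,q\rangle+zh),& z^+&=z+\eta(ah-Y).\end{aligned}\tag{9}$$
Aggregation resets $z$ to zero and keeps the other factor entries. It replaces $Y$ by $\frac1K\sum_{k<K}a_kh_k$.

Initially $a=a'=1$, and $\beta',\beta,z,Y$ are zero. We index gradient evaluations by $j=tK+k$.

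### C.2 Clocks

A *clock of level* $\alpha\ge1$ is a block $(a,\beta)$ that starts at $(\alpha,0)$ and evolves by (9) with $z=0$. Set
$$\gamma=g/\alpha,\qquad \xi=\eta\alpha^2,\qquad a=\alpha\hat a,\qquad \beta=(\gamma/\alpha)x,$$
so that $u=\gamma\hat ax$. Any path $(x_j)$ is realized by the following gradients, with the stated effect on $\hat a$:
$$q_j=\frac{\gamma(x_{j+1}-x_j)}{\xi\hat a_j},\qquad \hat a_{j+1}=\hat a_j+\frac{\gamma^2\langle x_j,x_{j+1}-x_j\rangle}{\alpha^4\hat a_j}.\tag{10}$$

The clock has a reading $\tau$, initially zero. Let $v(\tau)$ have coordinates $v_\iota(\tau)=(1-|\tau-\iota|)_+$ for $\iota=0,1,\dots$. This vector is nonnegative, has coordinate sum one, is $\sqrt2$-Lipschitz in $\tau$, and satisfies $\|v\|^2\ge1/2$. We allow two moves at a *speed* $p\in[0,1]$.

- A **tick** is one step, allowed if $\xi p\le80$. It adds $\xi p\,v(\tau)$ to $x$ and $\xi p$ to $\tau$.
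- An **excursion** is a whole round, allowed if $d:=\xi p>80$. From $x$ it visits $x+dv(\tau),\ x+de_2,\dots,x+de_{K-1}$ and ends at $x+3v(\tau)$. It adds $3$ to $\tau$. Each $e_k$ is a new coordinate vector that is used nowhere else.

The $K-1$ intermediate points of an excursion are *outlying*. All other points are *regular*. Under either move, the gradient at a regular point is
$$q=\gamma p\,v(\tau)/\hat a.\tag{11}$$
Write $\tau_{jl}=\tau_l-\tau_j$ and $\psi(\tau)=\min\{\tau,\sqrt\tau\}$.

**Lemma C.1 (Clock geometry).** *There is a universal $c_0\in(0,1]$ such that the following hold whenever the final reading satisfies $\gamma^2(\tau+3)\le c_0$.*

1. *At every point, $\hat a\in[1/2,2]$ and $\|q\|\le4\gamma$.*
2. *For regular $j<l$, we have $|\hat a_l-\hat a_j|\lesssim\gamma^2\tau_{jl}$ and $\gamma\psi(\tau_{jl})\lesssim\|u_l-u_j\|\lesssim\gamma\psi(\tau_{jl})$.*
3. *At an outlying point, $u$ and $\hat a$ are within $O(\gamma d)$ and $O(\gamma^2)$ of their values at the start of the round. Its $u$ is at distance at least $\gamma d/8$ from that of every other point.*

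*Proof.* **Step 1: describe the regular path.** Consecutive regular points satisfy $x^+-x=(\tau^+-\tau)v(\tau)$ with $0\le\tau^+-\tau\le80$. Coordinate $\iota$ grows only in moves starting at $\tau\in(\iota-1,\iota+1)$, so it is at most $82$ at regular points. Thus $x_l-x_j$ has entries in $[0,82]$, coordinate sum $\tau_{jl}$, and at most $\tau_{jl}+3$ nonzero entries. In particular, $\|x_l-x_j\|\lesssim\psi(\tau_{jl})$.

**Step 2: control $\hat a$.** While $\hat a\ge1/2$, equation (10) shows that a tick changes $\hat a$ by at most $164\gamma^2(\tau^+-\tau)$. During an excursion, $\|x_j\|_\infty\le3d$ and $\|x_{j+1}-x_j\|_1\le2d$. Each of its steps changes $\hat a$ by at most $12\gamma^2d^2/\alpha^4\le12\gamma^2\eta^2$, for a total of at most $\gamma^2$. For small $c_0$, induction proves all claims about $\hat a$. The bound on $q$ follows from (10) and $p\le1$.

**Step 3: compare regular points.** We have
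$$u_l-u_j=\gamma\big[\hat a_l(x_l-x_j)+(\hat a_l-\hat a_j)x_j\big].\tag{12}$$
The upper bound follows from $\gamma\|x_j\|\lesssim1$ and $\gamma\tau_{jl}\le\psi(\tau_{jl})$. For the lower bound, sum (12) over the support of $x_l-x_j$. For small $c_0$, the sum is at least
$$\gamma\big[\tau_{jl}/2-O(\gamma^2\tau_{jl})(\tau_{jl}+3)\big]\ge\gamma\tau_{jl}/4.$$
Cauchy–Schwarz gives $\|u_l-u_j\|\ge\gamma\tau_{jl}/(4\sqrt{\tau_{jl}+3})\ge\gamma\psi(\tau_{jl})/8$.

**Step 4: separate outlying points.** Identity (12) bounds the distance to the start of the round. A point $x+de_k$ is separated from all others by its new coordinate. For $x+dv(\tau)$, choose $\iota$ with $v_\iota(\tau)\ge1/2$. At the start of the round, $x_\iota\le2$. Readings at least $3$ away from $\tau$ have $v_\iota=0$, and this covers all later moves and all other excursions. Hence $x_\iota\le5$ at every other point. The distance is at least $\gamma(d/4-10)\ge\gamma d/8$. ∎

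### C.3 Enlarging a Factor

Consider a round with $\beta=q=0$. Let $a$ be the starting value and define the *lag* $\nu=a-Y$. Prescribe
$$h_k=1+\delta\sin(2\pi k/K)+\kappa\sin^2(\pi k/K),\qquad0\le\kappa\le\delta\le1/6.\tag{13}$$

**Lemma C.2 (One round of growth).** *Suppose $K\ge3$, $s\le1/4$, $a>0$, and $\nu\ge0$. Then $a_k$ is nondecreasing, and*
$$\frac{s^2\delta a}{15}\le a_K-a\le\frac{2a\delta+\nu}8,\qquad |z_{k+1}-z_k|\le2\eta(2a\delta+\nu).$$
*If $\delta=0$, the next lag satisfies $0\le\nu^+\le\nu/8$. If $\nu\le a\delta$, some $\kappa\in[0,\delta]$ gives $\nu^+=0$.*

*Proof.* **Step 1: bound the growth from below.** We have $h_k\in[5/6,4/3]$ and
$$z_{k+1}-z_k=\eta\big[(a_k-a)h_k+a(h_k-1)+\nu\big],\qquad a_{k+1}-a_k=\eta z_kh_k.\tag{14}$$
The partial sums $S_k=\sum_{l<k}\sin(2\pi l/K)$ are nonnegative for $k\le K$. Induction shows that $z_k\ge\eta a\delta S_k$ and that $a_k$ is nondecreasing. For $K\ge3$,
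$$\sum_{k<K}S_k=\frac K2\cot\frac\pi K\ge\frac{K^2}{12}.$$
Hence $a_K-a\ge\frac5{72}s^2\delta a$.

**Step 2: bound the growth from above.** By (14),
$$a_K-a\le\tfrac13\max_kz_k\le\tfrac1{12}\big[\tfrac43(a_K-a)+2a\delta+\nu\big].$$
Rearranging gives the upper bound. Substituting it into (14) bounds the increments of $z$.

**Step 3: control the lag.** We have $\nu^+=a_K-\frac1K\sum_ka_kh_k$, and the mean of $h_k$ is $1+\kappa/2$. At $\kappa=0$, monotonicity gives $0\le\nu^+\le a_K-a$. At $\kappa=\delta$, if $\nu\le a\delta$, then $\nu^+\le\frac38a\delta-\frac12a\delta\le0$. The intermediate value theorem completes the proof. ∎

### C.4 The Hard Trajectory

Set
$$\sigma=\sqrt{\frac{90\,g\log(1/g)}{c_0}},\qquad \delta=\sigma g,\qquad t_0=\lceil\log(1/\delta)\rceil,\qquad T=\Big\lfloor\frac{c_0}{100\,\sigma g^2}\Big\rfloor.$$
We take $g$ below a universal constant, so that in particular $2g^2\le\sigma\le1/4$ and $T\ge1$. We define rounds $0\le t<T$ for arbitrary stepsizes with $s_t\le1/4$. The primed block is a clock of level $1$ that always ticks. Its speed is $p'$ and its reading is $\tau'$.

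**Phase I.** This phase lasts until a round starts with $a^2\ge1/\sigma$. Set $p'=1$ and $q=0$.

- If $t\ge t_0$ and $s_t\ge\sigma$, the round is a *growth round*. Use (13) with the least $\kappa$ that makes the next lag zero.
- Otherwise the round is *plain*, and $h_k=1$ for all $k$.

The lag starts at $1$ and shrinks by a factor of at least $8$ in each plain round. It is at most $\delta\le a\delta$ from round $t_0$ on, so growth rounds are well defined. Before the first growth round, $a\le8/7$ and $|y|\lesssim1$. After it, plain rounds have $z=0$ and leave $a$ unchanged.

Let $y_j^+$ be the value of $y$ after step $j$ and before any averaging. A growth round starts with $a^2\delta\le g$ and has $\delta/K\le\eta g$. Lemma C.2, (13), and (14) therefore give
$$|y_j^+-y_j|\lesssim\eta g,\qquad |h_{j+1}-h_j|\lesssim\eta g,\qquad |h_j-1|\le g.\tag{15}$$
The middle bound includes the passage to the next round, because (13) equals $1$ at $k=K$ and the next round starts with $h=1$.

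**Phase II.** If this phase is reached, let $\alpha$ be the value of $a$ at its start. The preceding round was a growth round, so $Y=\alpha$ and $1/\sigma\le\alpha^2\le2/\sigma$. Prescribe $h_j=\alpha/a_j$. By (9), $z=0$ and $Y=\alpha$ from now on, so $(a,\beta)$ can be run as a clock of level $\alpha$. Below, $\gamma$, $\xi$, and $\tau$ refer to this second clock.

Starting from $p'=1$, use the speeds
$$p'_{j+1}=(1-\eta_t)p'_j,\qquad p_j=(1-p'_j)(1+\xi)^{-\min\{k,K-k\}},\qquad j=tK+k.\tag{16}$$
If $\xi p_{tK}>80$, the second clock makes an excursion at speed $p_{tK}$. Otherwise it makes $K$ ticks. These ticks are allowed because
$$\sum_{k=1}^{K-1}\xi p_{tK+k}\le2\xi\sum_{l\ge1}(1+\xi)^{-l}=2.$$
In either case, $\tau$ grows by at most $82$ per round.

**Lemma C.3.** *Both clocks satisfy the hypothesis of Lemma C.1 throughout the construction. For every $t<T$, the gradients prescribed at $V^t$ do not depend on $\eta_t$, and they give $\|\nabla J(V^t)\|\ge g/2$.*

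*Proof.* For the second clock, $\gamma^2(\tau+3)\le85\sigma g^2T\le c_0$.

For the first clock, plain rounds add at most $t_0+\sigma T$ to $\tau'$. Phase II adds at most $1$, by (16). Each growth round multiplies $a$ by at least $1+s_t^2\delta/15\ge\exp(s_t\sigma^2g/30)$. Throughout Phase I, $a$ is nondecreasing and at most $\sqrt{2/\sigma}\le1/g$. Growth rounds therefore add at most
$$\frac{30\log(1/g)}{\sigma^2g}=\frac{c_0}{3g^2}.$$
Thus $g^2(\tau'+3)\le g^2(t_0+4)+c_0/100+c_0/3\le c_0$ for small $g$. These bounds hold for every initial segment of rounds, so all divisions in the construction are valid.

Put $p=0$ in Phase I. At the start of every round, $p=1-p'$, and neither (11) nor $h$ depends on $\eta_t$. Finally,
$$\|\nabla J(V^t)\|^2\ge\|a'q'\|^2+\|aq\|^2\ge\tfrac12g^2(p'^2+p^2)\ge g^2/4.\qquad∎$$

### C.5 Interpolation

We use the dimension-free $C^{1,1}$ extension theorem (Wells, 1973), in the form of Daniilidis et al. (2018, Theorem 3.1 and its proof).

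**Extension theorem.** *Let $(P_j,f_j,G_j)$ be points, values, and gradients in a Hilbert space. Suppose that for all $j,l$,*
$$\|G_l-G_j\|\le\Lambda\|P_l-P_j\|,\qquad |f_l-f_j-\langle G_j,P_l-P_j\rangle|\le\Lambda\|P_l-P_j\|^2.\tag{17}$$
*Then some function $E$ with $7\Lambda$-Lipschitz gradient satisfies $E(P_j)=f_j$ and $\nabla E(P_j)=G_j$ for all $j$.*

It suffices to check $j<l$, at the cost of doubling $\Lambda$. We call data *admissible* if (17) holds with a universal $\Lambda$, and we call the second expression in (17) the *remainder*. We construct three admissible families, each with $f_0=0$. We repeatedly use $\min\{1,\tau\}\le\psi(\tau)$ and $\tau\min\{1,\tau\}=\psi(\tau)^2$.

**Step 1: the first clock.** Use points $u'_j$, gradients $q'_j$, and values $f_{j+1}=f_j+\langle q'_j,u'_{j+1}-u'_j\rangle$. We have $|p'_{j+1}-p'_j|\le\tau'_{j+1}-\tau'_j$. By (11) and Lemma C.1, for $j\le i\le l$,
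$$\|q'_i-q'_j\|\lesssim g\min\{1,\tau'_{jl}\}.$$
The path from $j$ to $l$ has length $O(g\tau'_{jl})$. The remainder is therefore
$$\Big|\sum_{j\le i<l}\langle q'_i-q'_j,u'_{i+1}-u'_i\rangle\Big|\lesssim g^2\psi(\tau'_{jl})^2\lesssim\|u'_l-u'_j\|^2.$$
The data are admissible. Let $E_1$ extend them.

**Step 2: the oscillation.** Let $\phi_j=h_j-1$ in Phase I and $\phi_j=0$ in Phase II. Use points $(u'_j,y_j)$, gradients $(0,\phi_j)$, and values $f_{j+1}=f_j+\phi_j(y_j^+-y_j)$.

The quantity $\phi$ vanishes outside growth rounds and at the start of every round. In a growth round, $\tau'$ increases by $\eta$ per step. So (15) gives $|\phi_i-\phi_j|\lesssim g\min\{1,\tau'_{jl}\}$ for $j\le i\le l$, which proves the gradient condition.

Suppose $j$ and $l$ lie in the same round. The remainder is then $|\sum_{j\le i<l}(\phi_i-\phi_j)(y_i^+-y_i)|\lesssim g^2\psi(\tau'_{jl})^2$.

Otherwise $\phi$ vanishes at some index in $(j,l]$, so $|\phi_i|\lesssim g\min\{1,\tau'_{jl}\}$ throughout $[j,l]$. Only growth rounds contribute to $f_l-f_j$, and hence
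$$|f_l-f_j|\lesssim g^2\psi(\tau'_{jl})^2,\qquad |\phi_j(y_l-y_j)|\lesssim\|u'_l-u'_j\|\,|y_l-y_j|.$$
The data are again admissible. Let $E_2$ extend them.

**Step 3: regular points of the second clock.** If Phase II is not reached, set $E_3=0$ and skip Steps 3–4. Otherwise, count the indices of Phase I as regular, with the conventions $p=\tau=0$ and $\hat a=1$. Use
$$P_j=(u'_j/\alpha,\ u_j,\ y_j),\qquad G_j=(0,\ q_j,\ 1/\hat a_j-1).$$
For consecutive regular indices $j<l$, put $f_l=f_j+\langle q_j,u_l-u_j\rangle$.

Such indices satisfy $|p_l-p_j|\le\tau_{jl}+\tau'_{jl}$. For a tick, (16) gives $|p_{j+1}-p_j|\le\xi p_j+\eta p'_j$, which is this inequality. For an excursion, it follows from $\tau_{jl}=3$.

Now take any regular $j<l$ and write $S=\tau_{jl}+\tau'_{jl}$. Since $g/\alpha=\gamma$ and $\psi$ is subadditive, Lemma C.1 gives $\|P_l-P_j\|\gtrsim\gamma\psi(S)$. For regular $i\in[j,l]$, we also have
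$$\|q_i-q_j\|\lesssim\gamma\min\{1,S\},\qquad |1/\hat a_l-1/\hat a_j|\lesssim\gamma^2\tau_{jl}\le\gamma\psi(S).$$
This proves the gradient condition. The last component of $G_j$ adds nothing to the remainder, because $\hat a_j\ne1$ implies $y_j=y_l=0$. As in Step 1, the remainder is $O(\gamma^2\tau_{jl}\min\{1,S\})=O(\gamma^2\psi(S)^2)$. Let $\widetilde E$ extend these admissible data.

**Step 4: outlying points.** Let $i$ be outlying and let $j$ start its round. Define $P_i$ and $G_i$ as above, and put $f_i=f_j$. Lemma C.1, applied to both clocks, gives
$$\|P_i-P_j\|\lesssim\gamma d,\qquad\|G_i-G_j\|\lesssim\gamma,\qquad|\langle G_j,P_i-P_j\rangle|\lesssim\gamma^2d.$$
Hence $|f_i-\widetilde E(P_i)|\lesssim(\gamma d)^2$ and $\|G_i-\nabla\widetilde E(P_i)\|\lesssim\gamma d$. These residuals vanish at regular points, and $P_i$ is at distance at least $\gamma d/8$ from every other point. The residual data are therefore admissible. Adding their extension to $\widetilde E$ gives a function $E_3$ that fits all the data.

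### C.6 Client Losses and Round Count

*Proof of Theorem 4.2.* Set $g=9\bar s\epsilon$, which is sufficiently small when $c$ is small.

**Step 1: define the losses.** View $u',u,y$ as coordinates of a general matrix $X$, and put
$$\Phi(X)=y+E_1(u')+E_2(u',y)+E_3(u'/\alpha,u,y).$$
Its gradient is $O(1)$-Lipschitz and equals $(q'_j,q_j,h_j)$ at every evaluation point of client $+$. Also $\Phi(0)=0$ and $\|\nabla\Phi(0)\|\le2$.

All evaluation points lie in an open ball of universal radius $r_0$. This follows from Lemma C.1, the bounds on $y$ in Section C.4, and $\gamma d\le g\alpha\le1$. Let $\chi$ be a fixed smooth function of $\|X\|^2$ that equals $1$ for $\|X\|\le r_0$ and $0$ for $\|X\|\ge2r_0$. Define
$$F_+(X)=-\frac{\chi(X)\Phi(X)}{4\bar s}+(\|X\|-r_0)_+^2.$$
Obtain $F_-$ from $F_+$ by the reflection $y\mapsto-y$.

**Step 2: verify the assumptions.** The function $\chi\Phi$ has universally bounded values, gradient, and gradient Lipschitz constant. The last term of $F_+$ has a $2$-Lipschitz gradient and is common to both clients. Thus $L,\zeta=O(1)$, and $F(X)=(\|X\|-r_0)_+^2+O(1)$. It follows that $\Delta_0,M=O(1)$.

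**Step 3: run the rule.** Multiplying the gradients by $1/(4\bar s)$ and the stepsizes by $4\bar s$ rescales the corrections and leaves the iterates unchanged. A stepsize $\eta_t\le\bar s/K$ on these losses thus corresponds to $\eta_t/(4\bar s)$ in the construction, where $s_t\le1/4$.

Fix in advance enough rows for both clocks and all excursions; $O(g^{-2}+TK)$ suffice. Every prescribed point, value, and gradient with index at most $tK$ depends only on $\eta_0,\dots,\eta_{t-1}$. We may therefore give these data, scaled and signed as in Step 1, to the rule, obtain $\eta_t$, and construct the next round. After $T$ rounds we form $F_\pm$. These losses agree with everything the rule was shown, so by induction the actual run follows the constructed trajectory.

By Lemma C.3, $\|\nabla J(V^t)\|\ge g/(8\bar s)>\epsilon$ for all $t<T$. Finally,
$$T\gtrsim\frac{g^{-5/2}}{\sqrt{\log(1/g)}}\gtrsim\frac{(\bar s\epsilon)^{-5/2}}{\sqrt{\log(1/\epsilon)}}.\qquad∎$$
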